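# The Factor Space Does Need Time: The Exact Rate under Polynomial ρ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersing (2024) states that the factor space of a stationary approximate factor model is estimated at rate $n^{-1/2}$ from a fixed number $T$ of periods. We show that under his assumptions no estimator has this property, and we find how many periods are needed when the panel is mixing. Suppose that the number of factors is known and the loadings are pervasive and bounded in mean square. Suppose also that factors and errors are strictly stationary with joint ρ-mixing coefficients $O(k^{-a})$, $a>1$, uniformly in $n$. Then the minimax rate for the factor space is
$$n^{-1/2}+T^{-\gamma},\qquad \gamma=1+\frac{2a^2}{4a+1}.$$
This holds in probability if the factors and all normalised linear combinations of the errors have eight bounded moments, and in mean square if they have $8\gamma$. The lower bound uses errors that are spherical white noise. Principal components miss the rate. It is attained, without knowledge of $a$, by two singular value decompositions and one regression.

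## 1 Introduction

Consider $n$ stationary series, observed at dates $t=1,\dots,T$, that follow the approximate factor model
$$y_t=\Lambda F_t+e_t. \tag{1}$$
Here $F_t$ holds $r$ random factors, $\Lambda$ is a deterministic $n\times r$ matrix of loadings, and $e_t$ is weakly correlated across units. For an estimator normalised by $T^{-1}\sum_t\tilde F_t\tilde F_t'=I_r$, the error in the factor space is
$$L(\tilde F,F)^2=\min_{H\in\mathbb R^{r\times r}}\frac1T\sum_{t=1}^T\|\tilde F_t-HF_t\|^2. \tag{2}$$

For the principal components $\hat F$, Bai and Ng (2002) obtain the rate $n^{-1/2}+T^{-1/2}$. Using a bound on the spectral norm of the error matrix, Bai and Ng (2023) improve it to
$$L(\hat F,F)=O_P(n^{-1/2}+T^{-1}). \tag{3}$$

Next, Gersing (2024) shows that the normalised population principal components have a mean square limit, and he assigns different roles to $n$ and $T$. Time is needed to estimate that limit, while cross-sectional averaging alone should deliver its span. His Theorem 3(ii) states that, with $\hat H$ the minimiser in (2),
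$$\|\hat F_t-\hat HF_t\|=O_{ms}(n^{-1/2})\quad\text{for fixed }T. \tag{4}$$
The difficulty is that the averaging weights are estimated and hence depend on $e_t$. Indeed, principal components are consistent for fixed $T$ only if $n^{-1}e_s'e_t$ is asymptotically zero for $s\ne t$ and constant for $s=t$ (Bai, 2003, Theorem 4). The later version of the preprint (Barigozzi and Gersing, 2026) lets both $n$ and $T$ diverge.

Finally, other estimators can do better. Deleting or modelling the diagonal of the $T\times T$ matrix of cross products removes the effect of heteroskedasticity (Zhang, Cai and Wu, 2022; Fortin, Gagliardini and Scaillet, 2024). Suitable weights that are independent of the errors also work for fixed $T$ (Fan and Liao, 2022). In a mixing panel, however, no two dates need be independent. The lower bound of Liu (2026) for dependent errors concerns the common component, and so includes the cost of estimating the loadings. These results leave open how close any estimator can come to (4).

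We answer this question under polynomial ρ-mixing. For the class $\mathcal P_n$ of Section 2, with mixing exponent $a>1$ and at least $8\gamma$ moments,
$$\inf_{\tilde F}\sup_{\mathcal P_n}\big(\mathbb E L(\tilde F,F)^2\big)^{1/2}\asymp\psi_{nT}\equiv n^{-1/2}+T^{-\gamma},\qquad\gamma=1+\frac{2a^2}{4a+1}. \tag{5}$$
With eight moments, the same rate is optimal in probability. Thus the rate $n^{-1/2}$ is attainable exactly when $T$ is at least of order $n^{1/(2\gamma)}$. For $a=2$, the term $T^{-1}$ in (3) improves to $T^{-17/9}$ and no further, and the required number of periods is of order $n^{9/34}$.

The exponent comes from dependence that autocovariances do not detect. The realised products $n^{-1}e_s'e_t$ may have random signs. If neither the past nor the future reveals such a sign, the product enters the mixing coefficient only through its square. To bias an estimator, the signs should stay constant over runs of some length $\ell$, but then they become predictable across gaps shorter than $\ell$. Both our bounds reduce to the resulting balance
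$$T^{-2\gamma}\asymp T^{-2}\min_{\ell}\big(T^{-a}\ell^{1/2}+\ell^{-2a}\big). \tag{6}$$

The class in (5) bounds the loadings in mean square, whereas Gersing bounds each of them. Our least favourable loadings can be of order $\sqrt{\log n}$, and we do not prove that $\gamma$ is optimal for uniformly bounded loadings. For that case, Theorem 2 gives a smaller lower bound, which still rules out (4) for every estimator.

## 2 General Setup

Throughout, $r$ is known, $n\ge r$ and $T>r$. The matrices $Y,F,E$ have rows $y_t',F_t',e_t'$, and $Y_I,F_I,E_I$ keep the rows with $t\in I$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Set $\|X\|_{L^s}=(\mathbb E\|X\|_{\rm F}^s)^{1/s}$. The projection on the column space of $A$ is $\Pi_A$, and $\Pi_A^\perp=I-\Pi_A$.

An estimator is any measurable function $\tilde F$ of $Y$ with $\tilde F'\tilde F=TI_r$. We always have $L^2\le r$. If $F$ has rank $r$, then
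$$L(\tilde F,F)=\|\Pi_F^\perp\Pi_{\tilde F}\|_{\rm F}=2^{-1/2}\|\Pi_{\tilde F}-\Pi_F\|_{\rm F}.$$
This formula extends $L$ to a metric on $r$-dimensional column spaces.

The process $(F_t,e_t)$ has mean zero and is strictly stationary. Let $\rho(k)$ be the supremum of the correlations between square integrable functions of $(F_s,e_s)_{s\le0}$ and of $(F_t,e_t)_{t\ge k}$. Fix $a>1$, $q\ge8$ and $B\ge1$. The class $\mathcal P_n$ consists of the models (1) that satisfy the following assumptions.

**A 1 (Pervasive Factors).** $\mathbb EF_tF_t'=I_r$, $\mathbb EF_te_t'=0$, and the eigenvalues of $\Gamma_\Lambda^n\equiv\Lambda'\Lambda/n$ lie in $[1/B,B]$.

**A 2 (Moments).** $\|F_{jt}\|_{L^q}\le B$ for all $j$, and $\|p'e_t\|_{L^q}\le B$ for all unit vectors $p$.

**A 3 (Mixing).** $\rho(k)\le Bk^{-a}$ for all $k\ge1$.

The coefficient $\rho$ suits panels because stacking independent series does not increase it beyond the largest individual coefficient (see Bradley, 2005). Let $X$ and $Z$ be random matrices that depend on dates $\le0$ and $\ge k$ respectively. Applying the definition of $\rho$ to each entry and using Cauchy–Schwarz gives
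$$|\mathbb E\langle X,Z\rangle-\langle\mathbb EX,\mathbb EZ\rangle|\le\rho(k)\,\|X-\mathbb EX\|_{L^2}\|Z-\mathbb EZ\|_{L^2}. \tag{7}$$

For comparison, Gersing (2024) works with an infinite cross-section and orthonormal factors, and assumes:

- **(G1)** $\sup_n\|\mathbb Ee_te_t'\|<\infty$.
- **(G2)** The loadings are bounded and $\Gamma_\Lambda^n=\Gamma_\Lambda+O(n^{-1/2})$, where $\Gamma_\Lambda$ has distinct positive eigenvalues.
- **(G3)** The sample second moments of $(F_t,p'e_t)$ converge in mean square at rate $T^{-1/2}$, for all $n$ and all unit vectors $p$.

By (7), A2 and A3 imply (G1) and (G3), with constants independent of $n$ and $p$.

Below, $c$ and $C$ denote positive constants that depend only on $r,a,q,B$. Both bounds use the run length
$$\ell=\lceil T^{2a/(4a+1)}\rceil,$$
which satisfies
$$\ell\le T,\qquad \ell^{2a+1/2}\ge T^a,\qquad T^{-a}\ell^{1/2}\asymp\ell^{-2a}\asymp T^{2-2\gamma}. \tag{8}$$

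## 3 The Lower Bound

The first lemma shows that a random correlation with mean zero contributes only quadratically to the maximal correlation, however many units share it. It adapts the Hermite expansion argument of Gebelein (1941).

**Lemma 1.** *Let $R$ be a random matrix with $\|R\|_{\rm F}\le1$. Given $R$, let $(x_i,w_i)$, $i\le n$, be independent jointly Gaussian pairs of standard normal vectors with $\mathbb E[x_iw_i'\mid R]=R$. Then the maximal correlation between $(x_i)_{i\le n}$ and $(w_i)_{i\le n}$ is at most*
$$\max\{\|\mathbb ER\|_{\rm F},\ \|\mathbb E(R\otimes R)\|_{\rm F}\}.$$

**Proof.** Take functions $f(x)$ and $g(w)$ with mean zero and variance one. Their normalised Hermite coefficients are symmetric tensors $f_m,g_m$, $m\ge1$, with $\sum\|f_m\|^2=\sum\|g_m\|^2=1$. Mehler's formula (Janson, 1997, Chapters 3–4) gives
$$\mathbb E[fg\mid R]=\sum_{m\ge1}\langle f_m,(I_n\otimes R)^{\otimes m}g_m\rangle.$$
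After a permutation of indices, $\mathbb E(I_n\otimes R)^{\otimes m}$ equals $I\otimes\mathbb ER^{\otimes m}$. Hence $|\mathbb Efg|\le\sup_{m\ge1}\|\mathbb ER^{\otimes m}\|_{\rm F}$.

Let $\tilde R$ be an independent copy of $R$. Since $|\langle R,\tilde R\rangle|\le1$, for $m\ge2$ we have
$$\|\mathbb ER^{\otimes m}\|_{\rm F}^2=\mathbb E\langle R,\tilde R\rangle^m\le\mathbb E\langle R,\tilde R\rangle^2=\|\mathbb E(R\otimes R)\|_{\rm F}^2.\qquad\square$$

We now construct the least favourable process. Let $S_t,U_t$ be fair signs and $F_{2t},\dots,F_{rt}$ standard normal variables, all independent and i.i.d. over $t\in\mathbb Z$. For $0<\varepsilon\le1/2$, set
$$F_{1t}=S_t(\beta+\varepsilon U_t),\qquad\beta=\sqrt{1-\varepsilon^2}. \tag{9}$$
The errors will hide the signs $U_t$. Choose
$$\tau=\frac{\ell^{-a}}{12\sqrt{\ell T}},\qquad\varepsilon=\frac{\tau}{10}\sqrt{\frac\ell T}=\frac{\ell^{-a}}{120\,T}. \tag{10}$$
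By (8), $\varepsilon\asymp T^{-\gamma}$ and
$$\tau T\le\frac1{12},\qquad\varepsilon^2T\le\tau^2T\sqrt\ell\le\frac{T^{-a}}{144}. \tag{11}$$

Let $\xi_{tj}$, $t,j\in\mathbb Z$, be further independent variables with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each date $t$ carries a random step function with runs of length $\ell$:
$$V_t(s)=\xi_{tj}\quad\text{for }t+j\ell\le s<t+(j+1)\ell.$$
Define the symmetric array
$$K_{st}=\big[\beta\tau\{V_s(t)+V_t(s)\}-\varepsilon^2U_sU_t\big]\,\mathbf 1\{|s-t|<T\}.$$
Its entries are at most $3\tau$ in absolute value, so its absolute row sums are at most $6\tau T\le1/2$. Every finite principal submatrix of $\Sigma\equiv I+K$ therefore has eigenvalues in $[1/2,3/2]$. Given all the variables introduced so far, let $(z_{it})_{t\in\mathbb Z}$, $i\le n$, be independent centred Gaussian sequences with covariance $\Sigma$, and put
$$e_{it}=S_tz_{it}. \tag{12}$$

**Lemma 2.** *The process (9)–(12) is strictly stationary, and it satisfies A2 with a constant depending only on $q$. Moreover:*

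*(i) $\mathbb E[e_t\mid(F_s)_{s\in\mathbb Z}]=0$ and $\mathbb Ee_se_t'=\beta^2I_n\mathbf 1\{s=t\}$.*

*(ii) $\rho(k)\le k^{-a}$ for all $k$ and $n$.*

**Proof.** The construction commutes with time shifts, which gives stationarity. For a unit vector $p$, the variable $p'e_t$ is conditionally centred Gaussian with variance at most $3/2$, which gives A2. Part (i) follows from the conditional centring and independence of the units, the independence of the $S_t$, and $\mathbb EK_{tt}=-\varepsilon^2$.

For (ii), it suffices by $L^2$ approximation to consider functions of finite sets of dates $I\subset(-\infty,0]$ and $J\subset[k,\infty)$. Let $\mathcal V_-$ be the σ-field generated by $S_s,U_s,F_s$ and $V_s(s')$ for $s,s'\le0$. Define $\mathcal V_+$ in the same way with $s,s'\ge k$. These σ-fields are independent, and they determine $\Sigma_{II}$ and $\Sigma_{JJ}$ respectively. If $k\ge T$, then $K_{IJ}=0$ and the two sides are independent. So let $k<T$, and write $\mathbb E_{\mathcal V}$ for expectation given both σ-fields.

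The matrix $K_{IJ}$ is supported on at most $T$ rows and $T$ columns, so $\|K_{IJ}\|_{\rm F}\le3\tau T\le1/4$. Take $s\in I$ and $t\in J$. The variable $V_s(t)$ is determined by $\mathcal V_-$ if its run meets $(-\infty,0]$, which requires $k\le t<\ell$. Otherwise it is centred and independent of both σ-fields. The same reasoning applies to $V_t(s)$, where the requirement is $k-\ell<s\le0$. Hence $\bar K\equiv\mathbb E_{\mathcal V}K_{IJ}$ satisfies
$$\|\bar K\|_{\rm F}\le2\tau\sqrt{T\ell}\,\mathbf 1\{k<\ell\}+\varepsilon^2T\le k^{-a}/4.$$

Write $K_{IJ}=\bar K+K^{(1)}+K^{(2)}$, where $K^{(1)}$ collects the undetermined terms $\beta\tau V_s(t)$ and $K^{(2)}$ the undetermined terms $\beta\tau V_t(s)$. These two matrices are centred, and independent of each other and of the conditioning. The moment $\mathbb EK^{(1)}_{st}K^{(1)}_{s't'}$ vanishes unless $s=s'$ and $t,t'$ lie in the same run of $V_s$. Thus $\mathbb E(K^{(1)}\otimes K^{(1)})$ has at most $T^2\ell$ nonzero entries, each at most $\tau^2$. The same holds for $K^{(2)}$. By (11),
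$$\|\mathbb E_{\mathcal V}(K_{IJ}\otimes K_{IJ})\|_{\rm F}\le\|\bar K\|_{\rm F}^2+2\tau^2T\sqrt\ell\le k^{-a}/4.$$

Now standardise:
$$x_i=\Sigma_{II}^{-1/2}z_{iI},\qquad w_i=\Sigma_{JJ}^{-1/2}z_{iJ},\qquad R=\Sigma_{II}^{-1/2}K_{IJ}\Sigma_{JJ}^{-1/2}.$$
The standardising matrices are fixed under the conditioning and have norm at most $\sqrt2$. So $\|R\|_{\rm F}\le1/2$, and Lemma 1 bounds the conditional maximal correlation by $k^{-a}$.

Finally, functions of the process on $I$ and on $J$ have the form $f(\mathcal V_-,x)$ and $g(\mathcal V_+,w)$. Since $x$ and $w$ are each conditionally standard normal, $\mathbb E_{\mathcal V}f$ depends only on $\mathcal V_-$ and $\mathbb E_{\mathcal V}g$ only on $\mathcal V_+$. These conditional means are therefore independent, and
$$|\operatorname{Cov}(f,g)|=|\mathbb E\operatorname{Cov}_{\mathcal V}(f,g)|\le k^{-a}(\operatorname{Var}f\operatorname{Var}g)^{1/2}.\qquad\square$$

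The next lemma is a version of the method of Assouad (1983) for the loss (2).

**Lemma 3.** *Let the factors be as in (9), and let $\mathcal S$ collect all $S_t,F_{2t},\dots,F_{rt}$. Suppose there are random vectors $\omega_1,\dots,\omega_T$ with the following properties:*

*(i) The pairs $(U_t,\omega_t)$ are i.i.d. and independent of $\mathcal S$.*

*(ii) The densities $p_\pm$ of $\omega_t$ given $U_t=\pm1$ satisfy $\int\sqrt{p_+p_-}\ge3/4$.*

*(iii) $Y$ is independent of $U=(U_1,\dots,U_T)$ given $(\omega,\mathcal S)$.*

*Then every estimator satisfies*
$$\mathbb P\Big(L(\tilde F,F)\ge\frac{\varepsilon}{6\sqrt{r+1}}\Big)\ge\frac1{16(r+1)}.$$

**Proof.** Draw $U^*$ from the law of $U$ given $\omega$, conditionally independently of everything else. Let $F^*$ be the factor matrix with $U^*$ in place of $U$. By (i) and (iii), $(Y,F^*)$ has the law of $(Y,F)$. Both factor matrices have rank $r$ almost surely.

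Given $(U,\mathcal S)$, the events $\{U_t^*\ne U_t\}$ are independent, each with probability
$$\theta=\int\frac{p_+p_-}{p_++p_-}.$$
We have $\theta\le1/2$, and Cauchy–Schwarz gives $\theta\ge\frac12(\int\sqrt{p_+p_-})^2\ge1/4$.

Let $f,f^*$ be the first columns of $F,F^*$, and put
$$\zeta=\frac{\|\Pi_F^\perp f^*\|^2}{\varepsilon^2T}=\frac{\|\Pi_F^\perp(f^*-f)\|^2}{\varepsilon^2T}\le4.$$
The coordinates of $f^*$ are conditionally independent with variance $4\varepsilon^2\theta(1-\theta)\ge3\varepsilon^2/4$. Therefore
$$\mathbb E\zeta\ge\frac{3(T-r)}{4T}\ge\frac3{4(r+1)},\qquad\text{so}\qquad\mathbb P\Big(\zeta\ge\frac1{4(r+1)}\Big)\ge\frac1{8(r+1)}.$$
Since $\|f^*\|^2\le2T$, on this event
$$L(\tilde F,F)+L(\tilde F,F^*)\ge L(F^*,F)\ge\frac{\|\Pi_F^\perp f^*\|}{\|f^*\|}\ge\frac{\varepsilon}{\sqrt{8(r+1)}}.$$
The two losses on the left have the same law, and the claim follows. $\square$

**Theorem 1 (Lower Bound).** *Let $a>1$, $q\ge8$ and $B\ge B_0(r,q)$. For all $n\ge r$, all $T>r$ and every estimator, there is a model in $\mathcal P_n$ with*
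$$\mathbb P\big(L(\tilde F,F)\ge c\,\psi_{nT}\big)\ge c.$$
*It can be chosen with i.i.d. factors, with errors that are homoskedastic and uncorrelated across units and dates, and with $\max_{i,j}|\Lambda_{ij}|\le B\sqrt{\log(2n)}$.*

**Proof.** It suffices to obtain the two terms of $\psi_{nT}$ separately.

For $T^{-\gamma}$, use (9)–(12) and give the entries of $\Lambda$ an independent standard normal prior. Conditionally on $\mathcal S$ and all $U_t,\xi_{tj}$, with $\Lambda$ integrated out, the $n$ observed series are i.i.d. centred Gaussian. For $1\le s,t\le T$, the terms $\varepsilon^2U_sU_t$ cancel from their covariance, which equals
$$S_sS_t\Big[\mathbf 1\{s=t\}+\beta^2+\beta\{\varepsilon U_s+\tau V_s(t)\}+\beta\{\varepsilon U_t+\tau V_t(s)\}\Big]+\sum_{j=2}^rF_{js}F_{jt}.$$
Conditions (i) and (iii) of Lemma 3 thus hold with
$$\omega_t=\big(\varepsilon U_t+\tau\xi_{tj}:\ -\lceil T/\ell\rceil\le j<\lceil T/\ell\rceil\big).$$

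The square root of the density of $\xi_{tj}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. The affinity between this density and its translate by $h$ is therefore at least $1-\pi^2h^2/8$. Here $h=2\varepsilon/\tau=\sqrt{\ell/T}/5$, and $\omega_t$ has at most $4T/\ell$ coordinates, independent given $U_t$. Hence
$$\int\sqrt{p_+p_-}\ge1-\pi^2/50>3/4,$$
and Lemma 3 applies to the probability averaged over $\Lambda$.

Under the prior, $\Gamma_\Lambda^n$ is almost surely nonsingular for each $n\ge r$ and converges to $I_r$. Together with the Gaussian tail bound, this shows that for large $B_0$ the loadings violate A1 or the stated entrywise bound with probability at most $1/(32(r+1))$, uniformly in $n$. So some fixed admissible $\Lambda$ gives error at least $\varepsilon/(6\sqrt{r+1})\ge cT^{-\gamma}$ with probability at least $1/(32(r+1))$. By Lemma 2, the corresponding model lies in $\mathcal P_n$.

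For $n^{-1/2}$, use (9) with $\varepsilon=1/(2\sqrt n)$ and independent standard normal errors. Let the rows of $\Lambda$ cycle through the $r$ coordinate vectors, and let $\lambda$ be its first column. Given $\mathcal S$, the statistics
$$\omega_t=S_t\lambda'y_t/\|\lambda\|$$
are sufficient for $U$, and given $U_t$ their law is $N(\|\lambda\|(\beta+\varepsilon U_t),1)$. The affinity is $\exp(-\varepsilon^2\|\lambda\|^2/2)\ge e^{-1/8}>3/4$, so Lemma 3 applies again. $\square$

The following example keeps all of Gersing's assumptions, including bounded loadings. Its dynamics do not depend on $T$.

**Theorem 2 (Fixed $T$ with Bounded Loadings).** *There is a family of one-factor models satisfying (G1)–(G3) with common constants, and $\rho(k)\le2^{-k}$, that has the following property. For every $T\ge2$ and every sequence of estimators $\tilde F^{(n)}$, some fixed member of the family satisfies*
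$$\limsup_{n\to\infty}\mathbb EL(\tilde F^{(n)},F)^2\ge2^{-T-2}.$$

**Proof.** The parameter is a sequence of unit vectors $v_j\in\mathbb R^2$. Let $v_j^\perp$ be $v_j$ rotated by a right angle, and set
$$(y_{2j-1,t},\,y_{2j,t})'=v_jF_t+\delta_{jt}v_j^\perp w_t.$$
Here $F_t,w_t$ are independent standard normal variables, i.i.d. over time. Independently of them, $(\delta_{jt})_{j\ge1}$ is a sequence of independent fair signs. At each date, the whole sequence is redrawn with probability $1/2$ and is otherwise kept.

The loadings are at most one in absolute value and $|\Gamma_\Lambda^n-1/2|\le1/n$, which is (G2). Khintchine's inequality gives A2. Conditioning on whether a redraw occurs at some date $1,\dots,k$ changes neither the law of the past nor that of the future, and given a redraw the two are independent. Hence $\rho(k)\le2^{-k}$, and (G1) and (G3) follow.

Draw the $v_j$ independently and uniformly from the circle. With probability $2^{1-T}$, there is no redraw at dates $2,\dots,T$. On this event, pair $j$ equals $O_j(F_t,w_t)'$, where the matrices $O_j=(v_j,\delta_{j1}v_j^\perp)$ are independent and Haar distributed on the orthogonal group. Swapping the columns of every $O_j$, and swapping $F$ with $w$, preserves both the joint law and the data. So, conditionally on this event,
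$$2\,\mathbb EL(\tilde F,F)^2=\mathbb E\big[L(\tilde F,F)^2+L(\tilde F,w)^2\big]\ge\tfrac12\mathbb EL(w,F)^2=\tfrac12(1-1/T)\ge\tfrac14.$$
The risk averaged over $(v_j)$ is thus at least $2^{-T-2}$ for every $n$. The loss is bounded and the prior does not depend on $n$, so the reverse Fatou lemma gives a single sequence $(v_j)$ with the stated property. $\square$

## 4 Estimation without Neighbouring Dates

Principal components do not attain $\psi_{nT}$, because of the heteroskedasticity bias identified by Bai (2003). For an explicit case, take $y_{it}=F_t+\sigma_tz_{it}$. Let $F_t$ be fair signs, $\sigma_t^2$ uniform on $\{1,3\}$, and $z_{it}$ standard normal, all independent. As $n\to\infty$, $YY'/n$ tends to $FF'+\operatorname{diag}(\sigma_t^2)$. Its top eigenvalue $\mu\le T+3$ is simple, with eigenvector proportional to $(F_t/(\mu-\sigma_t^2))_t$. If $\hat p$ is the share of dates with $\sigma_t^2=3$, the limiting squared loss is at least $4\hat p(1-\hat p)/(\mu-1)^2$. Hence
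$$\liminf_{n\to\infty}\mathbb EL(\hat F,F)^2\ge\frac{1-1/T}{(T+2)^2}.$$

We use instead the cross-data-matrix idea of Yata and Aoshima (2010), with a gap between the two subsamples. Split the dates into five consecutive intervals $J_1,\dots,J_5$ whose lengths differ by at most one.

1. Let $Z^-$ hold the first $r$ left singular vectors of $Y_{J_1\cup J_2\cup J_3}Y_{J_5}'$.
2. Let $Z^+$ hold the first $r$ left singular vectors of $Y_{J_3\cup J_4\cup J_5}Y_{J_1}'$.
3. Let $\hat G$ be the least squares coefficient from regressing $Z^-_{J_3}$ on $Z^+_{J_3}$, and set
$$Z=\begin{pmatrix}Z^-\\ Z^+_{J_4\cup J_5}\hat G\end{pmatrix},\qquad\check F=\sqrt T\,Z(Z'Z)^{-1/2}.$$

If $T<5r$ or an inverse does not exist, let $\check F$ be any fixed normalised matrix. The length $\ell$ appears only in the analysis.

Part (i) of the next lemma is a standard inequality for ρ-mixing sequences (Shao, 1995). We recall the doubling argument because part (ii) uses a matrix version of it.

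**Lemma 4.** *Assume A2 and A3.*

*(i) If $x_t$ is a fixed centred real function of $(F_t,e_t)$ and $2\le s\le q/2$, then $\|x_1+\dots+x_m\|_{L^s}\le C\sqrt m\,\|x_1\|_{L^s}$.*

*(ii) If $J$ is an interval of at most $T$ dates and $W=E_J'E_J/(nT)$, then*
$$\|\mathbb EW\|+\|\mathbb EW^2\|\le\frac Cn,\qquad\|W-\mathbb EW\|_{L^{q/2}}\le\frac C{\sqrt T},\qquad\|W^2\|_{L^2}\le\frac C{T^{3/2}}\Big(1+\frac{T^2}n\Big).$$

**Proof.** We use the following split. A sum of at most $2m$ consecutive terms equals $A+\tilde A$ plus at most $g$ further terms. Here $A$ and $\tilde A$ are sums of at most $m$ consecutive terms, possibly empty, separated by more than $g$ dates.

(i) Normalise $\|x_1\|_{L^s}=1$ and put $\sigma_u(m)=\max_{j\le m}\|x_1+\dots+x_j\|_{L^u}$. For $u\le2$, summability of $\rho$ gives $\sigma_u(m)\le C\sqrt m$. Suppose this bound holds for $u/2$, where $2<u\le s$. We have
$$|A+\tilde A|^u\le|A|^u+|\tilde A|^u+C|A\tilde A|\big(|A|^{u-2}+|\tilde A|^{u-2}\big),$$
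$$\mathbb E|A\tilde A|^{u/2}\le\sigma_{u/2}(m)^u+\rho(g)\sigma_u(m)^u.$$
Fix $\delta>0$ with $(2+\delta)^{1/u}<\sqrt2$. For a large constant $g$, the inequalities of Hölder and Young give
$$\sigma_u(2m)\le(2+\delta)^{1/u}\sigma_u(m)+C\sqrt m.$$
Iteration gives $\sigma_u(m)\le C\sqrt m$. Finitely many such steps reach $u=s$.

(ii) Put $A_m=n^{-1}\sum_{t=1}^me_te_t'$. By A2, $\|\mathbb EA_m\|\le B^2m/n$. For a unit vector $p$,
$$\|A_mp\|_{L^2}\le\frac mn\|e_1\|_{L^4}\|p'e_1\|_{L^4}\le\frac{B^2m}{\sqrt n},$$
so $\|\mathbb EA_m^2\|\le B^4m^2/n$. Part (i), applied to each entry, and Minkowski's inequality give $\|A_m-\mathbb EA_m\|_{L^{q/2}}\le C\sqrt m$. This proves the first two claims. It also gives $\mathbb E\operatorname{tr}A_m^2\le C(m+m^2/n)$, and therefore
$$v(m)^2\equiv\max_{j\le m}\|\mathbb EA_j^2\|_{\rm F}^2\le C\frac{m^3}n\Big(1+\frac mn\Big).$$

The map $A\mapsto(\mathbb E\operatorname{tr}A^4)^{1/4}$ is a norm on random symmetric matrices. Let $\nu(m)$ be the largest norm among $A_1,\dots,A_m$, so that $\nu(1)\le B^2$. In the split above, (7) yields
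$$\chi^2\equiv\|A\tilde A\|_{L^2}^2=\mathbb E\langle A^2,\tilde A^2\rangle\le v(m)^2+\rho(g)\nu(m)^4.$$
Expanding the square gives
$$\|(A+\tilde A)^2\|_{L^2}\le\big(2\nu(m)^4+2\chi^2\big)^{1/2}+2\chi\le\sqrt2\,\nu(m)^2+4\chi.$$
Consequently
$$\nu(2m)\le\big(2^{1/4}+2\rho(g)^{1/4}\big)\nu(m)+2v(m)^{1/2}+gB^2.$$
Take $m=2^i$ and $g=\lceil m^{1/8}\rceil$. Then $u_i=2^{-i/4}\nu(2^i)$ satisfies
$$u_{i+1}\le(1+C2^{-ia/32})u_i+C(4^i/n)^{1/4}(1+2^i/n)^{1/4}+C2^{-i/8}.$$
The product of the multipliers converges. Summing over $2^i<T$ gives $\nu(T)\le CT^{1/4}(1+T^2/n)^{1/2}$. The third claim follows from $\|W^2\|_{L^2}\le\nu(T)^2/T^2$. $\square$

The balance (6) now appears in the upper bound.

**Lemma 5.** *Assume A1–A3, and let $I,J\subset\{1,\dots,T\}$ be intervals at distance at least $T/10$. Then*
$$\|E_JE_I'F_I\|_{L^2}\le CnT^{3/2}\psi_{nT}.$$

**Proof.** The assumptions are invariant under time reversal, so let $I$ precede $J$. Fix $j\le r$, and put
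$$G=n^{-1/2}\sum_{s\in I}F_{js}e_s,\qquad W=E_J'E_J/(nT).$$
Column $j$ of $E_JE_I'F_I$ has squared norm $n^2T\,G'WG$. We must therefore show that $\mathbb EG'WG\le CT^2\psi_{nT}^2$.

Cut $I$ into at most $2T/\ell$ consecutive blocks of length $\ell$, the last possibly shorter. Write $G=\sum_bG_b$ accordingly and set $D=\sum_bG_bG_b'$. By A1, $\mathbb EG_b=0$. By Lemma 4(i) and Minkowski's inequality, $\|G_b\|_{L^4}\le C\sqrt\ell$. With (7) and the summability of $\rho$, this gives
$$\mathbb E\operatorname{tr}D\le CT,\qquad\|D-\mathbb ED\|_{L^2}^2\le C(T/\ell)\ell^2=CT\ell.$$

Put $X_m=\mathbb E\langle D,W^m\rangle$ for $m=1,2$. Applying (7) across the gap between $I$ and $J$,
$$X_m\le CT\|\mathbb EW^m\|+CT^{-a}\sqrt{T\ell}\,\|W^m-\mathbb EW^m\|_{L^2}.$$
By Lemma 4(ii) and $T^{-a}\sqrt\ell\le1$,
$$X_1+TX_2\le C\big(T^2/n+T^{-a}\sqrt\ell\big). \tag{13}$$

Now expand $\mathbb EG'WG=\sum_{b,d}\mathbb EG_d'WG_b$. Since $W$ is positive semidefinite, the terms with $|b-d|\le1$ sum to at most $3X_1$. For $d\le b-2$, the vector $WG_b$ depends only on dates from the start of block $b$ onwards. Applying (7) across the gap between blocks $d$ and $b$,
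$$|\mathbb EG_d'WG_b|\le C\rho\big((b-d-1)\ell\big)\sqrt\ell\,\|WG_b\|_{L^2}.$$
Sum over $d$, and then over $b$ using Cauchy–Schwarz and $\sum_b\|WG_b\|_{L^2}^2=X_2$. The terms with $d\ge b+2$ are the same by symmetry. We obtain
$$\mathbb EG'WG\le3X_1+C\ell^{-a}\sqrt{TX_2}\le C\big(T^2/n+T^{-a}\sqrt\ell+\ell^{-2a}\big),$$
where the last step uses (13). By (8), this is at most $CT^2\psi_{nT}^2$. $\square$

**Theorem 3 (Upper Bound).** *Let $a>1$ and $q\ge8$. For all $n\ge r$, all $T>r$, all $x>0$ and every model in $\mathcal P_n$:*

*(i) $\mathbb P\big(L(\check F,F)>x\psi_{nT}\big)\le C(x^{-2}+T^{-q/4})$.*

*(ii) $\mathbb EL(\check F,F)^2\le C(\psi_{nT}^2+T^{-q/4})$.*

Part (i) gives the rate $\psi_{nT}$ in probability. For $q\ge8\gamma$ and $B\ge B_0(r,q)$, part (ii) and Theorem 1 prove (5).

**Proof.** Both claims follow from an event $\mathcal G$ with
$$\mathbb P(\mathcal G^c)\le CT^{-q/4},\qquad\mathbb E[L(\check F,F)^2\mathbf 1_{\mathcal G}]\le C\psi_{nT}^2. \tag{14}$$
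If $n$ or $T$ is below a fixed constant, the whole sample space will do, since $L^2\le r$. So let both be large.

For a small constant $\kappa$, let $\mathcal G$ be the event that
$$\|E\|^2\le\kappa^2nT\qquad\text{and}\qquad\big\|F_{J_k}'F_{J_k}/|J_k|-I_r\big\|\le1/2\quad(k=1,\dots,5).$$
Lemma 4 and Markov's inequality with exponent $q/2$ give the first bound in (14). Define
$$\eta=\frac{\|E\Lambda\|_{\rm F}}{n\sqrt T}+\sum_{(I,J)}\frac{\|E_JE_I'F_I\|_{\rm F}+\|E_IE_J'F_J\|_{\rm F}}{nT^{3/2}},$$
where the sum runs over the two pairs of intervals whose products $Y_JY_I'$ appear in steps 1 and 2. By A1, A2 and Lemma 5, $\mathbb E\eta^2\le C\psi_{nT}^2$. It remains to show that $L(\check F,F)\le C\eta$ on $\mathcal G$. Since $L$ is bounded, we may assume that $\eta$ is below a small constant.

For either pair, write
$$\frac{Y_JY_I'}{nT}=\frac{F_J\Gamma_\Lambda^nF_I'}T+\Delta,\qquad\Delta=\frac{F_J\Lambda'E_I'+E_J\Lambda F_I'+E_JE_I'}{nT}.$$
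On $\mathcal G$, the first term has $r$-th singular value at least $\sigma=1/(20B)$. For small $\kappa$, we also have
$$\|\Delta\|\le\sigma/4,\qquad\|\Delta\Pi_{F_I}\|_{\rm F}+\|\Delta'\Pi_{F_J}\|_{\rm F}\le C\eta.$$

We argue as in Wedin (1972). Let $\hat U\hat D\hat V'$ be the leading rank-$r$ part of the singular value decomposition of $Y_JY_I'/(nT)$. Then $\Pi_{F_J}^\perp\hat U\hat D=\Pi_{F_J}^\perp\Delta\hat V$, and the diagonal entries of $\hat D$ are at least $3\sigma/4$. Hence
$$\frac{3\sigma}4\|\Pi_{F_J}^\perp\hat U\|_{\rm F}\le\|\Delta\Pi_{F_I}\|_{\rm F}+\frac\sigma4\|\Pi_{F_I}^\perp\hat V\|_{\rm F}.$$
Adding the same inequality for the transpose gives $\|\Pi_{F_J}^\perp\hat U\|_{\rm F}\le C\eta$. The two spaces have equal dimension, so
$$\|\Pi_{\hat U}F_J-F_J\|_{\rm F}\le C\sqrt T\,\eta.$$
For small $\eta$, the columns of $\Pi_{\hat U}F_J$ thus form a basis of the column space of $\hat U$.

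The column space produced in step 3 does not depend on the bases chosen for $Z^-$ and $Z^+$. We may therefore use the bases just found, which are within $C\sqrt T\eta$ of the corresponding rows of $F$. Then the $r$-th singular value of $Z^+_{J_3}$ is at least $c\sqrt T$, and $\|Z^-_{J_3}-Z^+_{J_3}\|_{\rm F}\le C\sqrt T\eta$. It follows that $\|\hat G-I_r\|_{\rm F}\le C\eta$, and hence $\|Z-F\|_{\rm F}\le C\sqrt T\eta$. In particular, the $r$-th singular value of $Z$ is at least $c\sqrt T$, and
$$L(\check F,F)=\|\Pi_F^\perp(Z-F)(Z'Z)^{-1/2}\|_{\rm F}\le C\eta.\qquad\square$$

## 5 Conclusion

Under the assumptions of Gersing (2024), no estimator recovers the factor space from a fixed number of periods in every model. Time is nevertheless less costly than the principal components rate suggests. With pervasive loadings bounded in mean square, eight moments and ρ-mixing of order $k^{-a}$, $a>1$, its exact cost in probability is $T^{-1-2a^2/(4a+1)}$, and products between distant subsamples attain it. Whether a uniform bound on the individual loadings permits a larger exponent remains open.
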